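# ON DEFORMATIONS OF STABLE FEASIBLE SETS IN NONLINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study homotopies between $C^2$ constraint systems $H(x)=0$, $G(x)\ge 0$, with $n$ variables and $m$ equations, whose feasible sets are nonempty and compact and satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ). The feasible sets must stay bounded along a homotopy, and additional variables, confined to a ball, are allowed. We prove three results.

(A) After enough variables have been added, two such systems can be joined without violating MFCQ if and only if their feasible sets have the same simple homotopy type.

(B) On a generic homotopy starting from a contractible feasible set, the numbers of violations of MFCQ of each index satisfy Morse relations and one further relation involving the fundamental group.

(C) If at least $m+1$ variables are added and the resulting feasible set has dimension $N\ge6$, then all numbers satisfying these relations, with indices at most $N$, are realized by a homotopy from a ball.

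Under the assumptions of (C), this gives an exact formula for the least number of violations, counted with multiplicity.

## 1. Introduction, main results

A *system* in $\mathbf R^n$ is a pair $S=(H,G)$ of $C^2$ maps $H:\mathbf R^n\to\mathbf R^m$, $m<n$, and $G=(g_1,\dots,g_s):\mathbf R^n\to\mathbf R^s$. Its feasible set is
$$M[S]=\{x\in\mathbf R^n\mid H(x)=0,\ G(x)\ge0\}.$$
We do not fix $s$: trivial inequalities $1\ge0$ may always be appended. Condition (MFCQ) holds at $x\in M[S]$ if $DH(x)$ is surjective and some vector $\xi$, called an MF-vector, satisfies $DH(x)\xi=0$ and $Dg_j(x)\xi>0$ whenever $g_j(x)=0$.

Guddat, Jongen and Rückmann [6] proved that a compact feasible set keeps its homeomorphism type under all small perturbations exactly when (MFCQ) holds at each of its points. Accordingly, we call $S$ *stable* if $M[S]$ is compact and satisfies (MFCQ) everywhere.

Their theorem concerns small changes of the data. Pathfollowing methods [5], [13] make a large one. They join a simple problem to the given problem by a one-parameter family and trace Kuhn–Tucker points, and they can break down where (MFCQ) fails. This raises two questions. Which stable systems can be joined without any failure? When failures are unavoidable, how many are needed, and of which kinds?

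**DEFINITION 1.1.** Let $S_0,S_1$ be stable. A *homotopy* from $S_0$ to $S_1$ is a family $S_t=(H(\cdot,t),G(\cdot,t))$, $t\in\mathbf R$, of class $C^2$ in $(x,t)$, which is independent of $t$ near $(-\infty,0]$ and near $[1,\infty)$, and for which $\bigcup_tM[S_t]$ is bounded. Its *trace* is
$$W=\{(x,t)\mid x\in M[S_t]\}.$$
A point $(x,t)\in W$ is *singular* if $S_t$ violates (MFCQ) at $x$. A homotopy without singular points is a *deformation*.

Auxiliary variables are common in pathfollowing, and we admit them in their simplest form. Let $S^{(k)}$ be the system in $\mathbf R^n\times\mathbf R^k$ obtained from $S$ by appending $1-\|y\|^2\ge0$. Its feasible set is $M[S]\times D^k$, of dimension
$$N=n-m+k.$$

Two compact polyhedra have the same *simple homotopy type* if they are related by finitely many elementary collapses and expansions [3]. For stable $S$, the set $M[S]\times D^m$ is homeomorphic to a compact polyhedron (Lemma 2.2). We assign the simple homotopy type of this polyhedron to $M[S]$. By Chapman's theorem [2], it does not depend on the polyhedron chosen.

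The first theorem is a converse to the stability theorem of [6].

**THEOREM A (Classification Theorem).** *Let $S_0,S_1$ be stable systems with the same $n$ and $m$ and with nonempty feasible sets. The following are equivalent.*

(i) *For some $k$ there is a deformation from $S_0^{(k)}$ to $S_1^{(k)}$.*

(ii) *For some $k$ the sets $M[S_0]\times D^k$ and $M[S_1]\times D^k$ are homeomorphic.*

(iii) *$M[S_0]$ and $M[S_1]$ have the same simple homotopy type.*

*In that case,* (i) *holds whenever $k\ge n+m$ and $N\ge6$.*

We turn to the second question. Suppose that the trace $W$ satisfies (MFCQ) in the variables $(x,t)$. A point of $W$ is singular exactly when some nontrivial combination of the active gradients, with nonnegative multipliers for the inequalities, has vanishing $x$-component. Its $t$-component then cannot vanish. Hence the singular points are precisely the Kuhn–Tucker points of the two objective functions $t$ and $-t$ on $W$.

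**DEFINITION 1.2.** A homotopy is *regular* if $W$ satisfies (MFCQ), all Kuhn–Tucker points of $t$ and of $-t$ on $W$ are strongly stable in the sense of Kojima [12], and different singular points have different values of $t$. For $j\ge-1$ we then put
$$\begin{aligned}\nu_j={}&\#\{\text{Kuhn–Tucker points of }t\text{ with index }j\}\\&+\#\{\text{Kuhn–Tucker points of }-t\text{ with index }j+1\},\end{aligned}$$
where "index" means Kojima's stationary index. The sequence $\nu=(\nu_j)$ is the *type* of the homotopy.

Regularity is a generic property (cf. [8]). Strongly stable points are isolated, so $\sum\nu_j$ is finite. This sum counts the singular points *with multiplicity*: a Kuhn–Tucker point of both $t$ and $-t$ counts twice. For $m=0$ there are no such double points, since adding the two multiplier rules would contradict (MFCQ) for $W$.

Let $X$ have the homotopy type of a finite complex. We use integral homology and the following notation.

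- $b_j$ is the rank of $H_j(X)$ for $j\ne0$, and $b_0+1$ is the number of components.
- $q_j$ is the least number of generators of the torsion subgroup of $H_j(X)$. In particular, $b_{-1}=q_{-1}=q_0=0$.
- $\pi$ is the free product of the fundamental groups of the components.
- $F_e$ is the free group of rank $e$.
- The *weight* $w(\Gamma)$ of a group $\Gamma$ is the least number of elements whose conjugates generate $\Gamma$.

**DEFINITION 1.3.** A sequence $(\nu_j)_{j\ge-1}$ is *admissible* for $X$ if there are integers $e_j$, almost all zero and with $e_{-2}=0$, such that
$$\nu_j=b_j+e_j+e_{j-1},\qquad e_j\ge q_j\qquad(j\ge-1),\tag{1.1}$$
$$\nu_1\ge w(\pi*F_{e_0}).\tag{1.2}$$

**THEOREM B (Morse Relations for Homotopies).** *If $M[S_0]$ is contractible, then the type of every regular homotopy from $S_0$ to $S_1$ is admissible for $M[S_1]$.*

Our main result says that there are no other relations. The *ball system* in $\mathbf R^N\times\mathbf R^m$ is the convex system $z=0$, $1-\|x\|^2\ge0$.

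**THEOREM C (Realization Theorem).** *Let $S$ be stable with $M[S]\neq\varnothing$. Let $k\ge m+1$ and $N=n-m+k\ge6$. Then every sequence $\nu$ that is admissible for $M[S]$ and vanishes for $j>N$ is the type of a regular homotopy from the ball system to $S^{(k)}$.*

Nothing is assumed about the components or the fundamental groups of $M[S]$. Under the hypotheses of Theorem C, the least number of singular points, counted with multiplicity, turns out to be
$$\sigma(M[S])=\sum_{j\ge0}b_j+2\big(w(\pi)-b_1\big)+2\sum_{j\ge2}q_j.\tag{1.3}$$
For inequality systems with $n\ge5$, a single additional variable therefore suffices. It cannot be dropped (Remark 3.2).

Let us relate these statements to earlier work. The generic singularities of one-parameter families of feasible sets, and their topological effect, were determined by Jongen, Jonker and Twilt [8]. Günzel [7] studied the local structure of the set where (MFCQ) fails. For Morse functions on cobordisms with boundary, see [1].

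Appending an inequality $f(x)\le t$ to a fixed system produces a monotone family whose singular points are the Kuhn–Tucker points of $f$. For such families, (1.1) reduces to the Morse relations of [6, Section 4], with Pitcher's torsion terms [16]. Smale [18] showed that these relations are sharp on simply connected manifolds of high dimension, with simply connected boundary if there is one. In general they are far from sharp, even together with (1.2); see Corollary 4.2. Theorem C restores sharpness for all fundamental groups by letting the feasible set shrink as well as grow. To our knowledge, relation (1.2), Theorem C and formula (1.3) are new.

Several ideas in the proofs are borrowed. Killing normal generators by handles is Kervaire's method [11]. The topological core of Theorem A is the uniqueness of stable thickenings, due to Mazur [14] and Wall [19]; we add its reduction to, and realization by, constraint systems. Rounding a feasible set without changing its topology appears in [9].

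Section 2 reduces systems to smooth domains and analyses a single singular point. Section 3 contains the proofs of the theorems, and Section 4 draws consequences.

## 2. Lemmas and preliminary results

We use the following published results.

**(T1)** Along a deformation, all feasible sets are homeomorphic [6, Theorem B and Remark 3.4].

**(T2)** Let $M$ be a feasible set satisfying (MFCQ), let $f\in C^2$, and let $M\cap f^{-1}[a,b]$ be compact. Write $M^a=\{x\in M\mid f(x)\le a\}$. If $M\cap f^{-1}[a,b]$ contains no Kuhn–Tucker point, then $M^b\simeq M^a$. If it contains exactly one, which is strongly stable of index $j$ with value in $(a,b)$, then $M^b$ is homotopy equivalent to $M^a$ with a $j$-cell attached [6, Theorem C]. (Condition C\* of [6] follows from compactness and (MFCQ).)

**(T3)** A homeomorphism of compact polyhedra is a simple homotopy equivalence [2].

**(T4)** A compact connected smooth $h$-cobordism of dimension at least $6$ with zero Whitehead torsion is a product [10].

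**(T5)** Let $(C;\partial_0C,\partial_1C)$ be a compact smooth cobordism of dimension at least $6$, all three manifolds being connected and simply connected. Then $C$ carries a Morse function with exactly $\beta_j+\tau_j+\tau_{j-1}$ critical points of index $j$. Here $\beta_j$ is the rank of $H_j(C,\partial_0C)$, and $\tau_j$ is the least number of generators of its torsion subgroup [18], [17].

A Morse function on a cobordism is understood to equal $0$ exactly on $\partial_0C$ and $1$ exactly on $\partial_1C$, and to have interior critical points with distinct values in $(0,1)$.

Homotopies can be concatenated, and deformations are tacitly reparametrized to be stationary near their ends. If $g\ge0$ occurs twice in a stable system, one copy can be made trivial along $(1-t)g+t$. Thus repetitions and the order of the inequalities do not matter.

A *domain* in $\mathbf R^d$ is a compact smooth $d$-dimensional submanifold $P$ with boundary. A *defining function* for $P$ is a smooth $g$ with $P=\{g\ge0\}$ and with $0$ as a regular value. The defining functions of $P$ form a convex set, so $P$ determines the system $g\ge0$ up to deformation. We may therefore speak of homotopies between domains. An ambient isotopy $\Psi_t$ yields the deformation $g\circ\Psi_t^{-1}$. Put
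$$P^{(l)}=\{(x,y)\in\mathbf R^d\times\mathbf R^l\mid g(x)-\|y\|^2\ge0\}.$$
This domain is $P\times D^l$ with its corners rounded. In particular, the inclusion $P\to P^{(l)}$ and the projection $P^{(l)}\to P$ are simple homotopy equivalences.

**LEMMA 2.1.** *Let $G\ge0$ be a smooth stable system without equations. For small $\tau>0$ it can be deformed into the single inequality*
$$g:=-\tau\log\sum_{j=1}^s e^{-g_j/\tau}\ge0.$$

PROOF. Put $\gamma=\min_jg_j$, so that $\gamma-\tau\log s\le g\le\gamma$. Consider the inequalities
$$(1-t)g_j+tg\ge0,\qquad j=1,\dots,s.$$
For $t\in[0,1]$, their feasible set lies in $\{G\ge0\}$. Where one of them is active we have $\gamma\le\tau\log s$, and for $t<1$ only indices with $g_j=\gamma$ can be active. Moreover, $Dg$ is a convex combination of the $Dg_i$ with weights at most $e^{-(g_i-\gamma)/\tau}$.

Suppose that (MFCQ) fails, for a sequence $\tau\to0$, at points converging to $\bar x$. At each of these points a convex combination of the $Dg_i$ vanishes, and the weights of the indices with $g_i(\bar x)>0$ tend to zero. In the limit this contradicts (MFCQ) at $\bar x$. ∎

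**LEMMA 2.2.** *For every stable system $S$ there is a domain $P\subset\mathbf R^n$, with defining function $g$, such that for each $l\ge0$ the system $S^{(l+m)}$ can be deformed into*
$$z=0,\quad g(x)-\|y\|^2\ge0,\qquad(x,y,z)\in\mathbf R^n\times\mathbf R^l\times\mathbf R^m.$$
*In particular, $P^{(l)}$ is homeomorphic to $M[S]\times D^{l+m}$.*

PROOF. A linear homotopy to a close smooth approximation is a deformation [6, Lemmas 2.2 and 2.3], so we may assume that $S$ is smooth. We deform a trivial inequality linearly into $c^2-\|x\|^2\ge0$, with $c$ so large that it is inactive on $M[S]$. Now $\{G\ge0\}$ is compact. Hence, for small $\varepsilon>0$, at each point of $\{G\ge0,\ \|H\|\le\varepsilon\}$ the map $DH$ is surjective and some $\xi\in\ker DH$ satisfies $Dg_j\xi>0$ for all active $j$.

In $S^{(l+m)}$, deform the last inequality linearly into
$$\varepsilon^2-\|H(x)\|^2-\|y\|^2-\|z\|^2\ge0.\tag{2.1}$$
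On $\{H=0\}$ this only changes the radius of a ball. Next replace the equations by
$$\cos\theta\,H(x)+\sin\theta\,z=0,\qquad0\le\theta\le\pi/2.\tag{2.2}$$
In terms of $(u,y,z)=(H(x),y,z)$, conditions (2.1) and (2.2) describe a round ball in a linear subspace, with MF-vector $-(u,y,z)$. Lift $-u$ through $DH(x)$ and add a large multiple of $\xi$. This gives an MF-vector for the whole system, so (2.2) is a deformation.

At $\theta=\pi/2$ the equations read $z=0$, and the term $\|z\|^2$ can be removed linearly from (2.1). The inequalities then have the form
$$g_j'(x)-a_j\|y\|^2\ge0,$$
where $G'=(G,\varepsilon^2-\|H\|^2)$ is a stable system in $\mathbf R^n$ and $a=(0,\dots,0,1)$. Move $a$ linearly to $(1,\dots,1)$. Throughout, $(\delta\xi',-y)$ is an MF-vector if $\xi'$ is one for $G'$ at $x$ and $\delta>0$ is small.

Finally, apply Lemma 2.1 to $G'$ and subtract $\|y\|^2$ from every inequality of the resulting deformation. The same vectors show that (MFCQ) persists. The last assertion follows from (T1). ∎

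The equations $z=0$ affect neither singular points nor indices. We omit them from now on.

**LEMMA 2.3.** *Let $P\subset\operatorname{int}P'$ be domains in $\mathbf R^d$. Suppose that the cobordism $P'\setminus\operatorname{int}P$ from $\partial P$ to $\partial P'$ has a Morse function with $c_j$ critical points of index $j$. Then, for every $l\ge0$, there are regular homotopies*

(i) *from $P^{(l)}$ to $P'^{(l)}$, of type $\nu_j=c_j$;*

(ii) *from $P'^{(l)}$ to $P^{(l)}$, of type $\nu_j=c_{j+1}$.*

PROOF. Extend the Morse function to a smooth $\varphi$ on $\mathbf R^d$ that is negative in $\operatorname{int}P$ and greater than $1$ outside $P'$. Let $\rho$ be a smooth nondecreasing function, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$, with $\rho'>0$ where $0<\rho<1$. Use the inequality
$$\rho(t)-\varphi(x)-\|y\|^2\ge0.$$
Its singular points are given by $D\varphi(x)=0$, $y=0$, $\rho(t)=\varphi(x)$. Each is a Kuhn–Tucker point of $t$, with multiplier $1/\rho'(t)>0$. On the tangent space $\{dt=0\}$, the Hessian of the Lagrangian is a positive multiple of $D^2\varphi(x)\oplus2I$. The point is thus nondegenerate, hence strongly stable, and its index is the Morse index of $\varphi$ [6, Lemma 2.6]. This proves (i). Reversing $t$ gives (ii). ∎

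We shall use one case repeatedly. Let a $j$-disc be smoothly embedded in $\mathbf R^d\setminus\operatorname{int}P$, meeting $\partial P$ transversally and exactly in its boundary. The union of $P$ and the disc has a neighborhood $P'$ that is a domain, and the cobordism between $P$ and $P'$ has a Morse function with a single critical point, of index $j$. We say that $P'$ arises by *attaching a $j$-handle*.

**DEFINITION 2.1.** A space $X'$ arises from $X$ by a *step of degree $j$* if either $X'$ is homotopy equivalent to $X$ with a $j$-cell attached, or $X$ is homotopy equivalent to $X'$ with a $(j+1)$-cell attached. In the second case we speak of *detaching* the cell.

**LEMMA 2.4.** *Given a regular homotopy of type $\nu$, the set $M[S_1]$ arises from $M[S_0]$, up to homeomorphisms, by a finite sequence of steps, exactly $\nu_j$ of which have degree $j$.*

PROOF. By (T1), only the singular parameter values matter. Let $t_0$ be the only such value in $[t_0-\varepsilon,t_0+\varepsilon]$, and put $M_\pm=M[S_{t_0\pm\varepsilon}]$. Choose a smooth nondecreasing $\rho$ with $\rho(t)=t$ near $t_0$ and $\rho(t)=t_0\pm\varepsilon$ for $\pm(t-t_0)\ge2\varepsilon$.

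The trace $X$ of $S_{\rho(t)}$ satisfies (MFCQ) and has just one singular point, near which it agrees with $W$. For $\pm(t-t_0)\ge2\varepsilon$ it is the product of $M_\pm$ with a half-line.

Apply (T2) to $t$ on $X$. If the singular point is a Kuhn–Tucker point of $t$ with index $j$, then $X$ is homotopy equivalent to $M_-$ with a $j$-cell attached. Otherwise $X\simeq M_-$. The same argument for $-t$ compares $X$ with $M_+$. Passing from $M_-$ to $X$ and then to $M_+$ gives the required steps. ∎

By Lemma 2.2, all the spaces in this sequence have the homotopy type of finite complexes. They may be empty, in which case $b_0=-1$ and $\pi$ is trivial.

**LEMMA 2.5.** *Let $\nu$ be admissible for $X$, and let $X'$ arise from $X$ by a step of degree $j$. Then increasing $\nu_j$ by one gives a sequence admissible for $X'$.*

PROOF. We first adjust the numbers $e_i$ so that (1.1) persists. Homology groups that are not displayed below do not change.

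*Case 1: a $j$-cell is attached.* There is an exact sequence
$$0\to H_j(X)\to H_j(X')\to\mathbf Z\to H_{j-1}(X)\to H_{j-1}(X')\to0.$$
Let $a\in H_{j-1}(X)$ be the image of $1$.

If $a$ has finite order, then $H_j(X')\cong H_j(X)\oplus\mathbf Z$, the number $b_{j-1}$ is unchanged, and $q_{j-1}$ does not increase. Keep all $e_i$.

If $a$ has infinite order, then $H_j$ is unchanged and $b_{j-1}$ drops by one. Passing to a quotient does not increase the number of generators, so $q_{j-1}$ rises by at most one. Increase $e_{j-1}$ by one.

*Case 2: a $(j+1)$-cell is detached.* Now the exact sequence is
$$0\to H_{j+1}(X')\to H_{j+1}(X)\to\mathbf Z\to H_j(X')\to H_j(X)\to0.$$
Let $a\in H_j(X')$ be the image of $1$.

If $a$ has infinite order, then $H_{j+1}$ is unchanged and $b_j$ rises by one. The torsion of $H_j(X')$ embeds in that of $H_j(X)$, so $q_j$ does not increase. Keep all $e_i$.

If $a$ has finite order, then $H_{j+1}(X)\cong H_{j+1}(X')\oplus\mathbf Z$, the number $b_j$ is unchanged, and $q_j$ rises by at most one. Increase $e_j$ by one.

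In each case (1.1) holds for the new sequence. To check (1.2), we follow the group $\Gamma=\pi*F_{e_0}$. Only cells of dimension one or two can affect it.

- *Attaching a $1$-cell* increases $e_0$ by one if the cell joins two components, and otherwise replaces $\pi$ by $\pi*\mathbf Z$. Either way $\Gamma$ becomes $\Gamma*\mathbf Z$. The weight rises by at most one, while $\nu_1$ rises by one.
- *Detaching a $1$-cell* that joins two components of $X'$ changes neither $\pi$ nor $e_0$. For any other $1$-cell, $\pi(X)\cong\pi(X')*\mathbf Z$ and $e_0$ rises by one. Either way $\Gamma$ is unchanged.
- *Attaching a $2$-cell* replaces $\Gamma$ by a quotient, so the weight does not rise.
- *Detaching a $2$-cell* gives a new group of which $\Gamma$ is a quotient by one relation. The weight rises by at most one, while $\nu_1$ rises by one. ∎

The next lemma explains why one additional variable is enough.

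**LEMMA 2.6.** *Let $Q\subset\mathbf R^d$ be a nonempty connected domain with connected complement. Then $\mathbf R^{d+1}\setminus Q^{(1)}$ is simply connected, $\partial Q^{(1)}$ is connected, the map $\pi_1(\partial Q^{(1)})\to\pi_1(Q^{(1)})$ is onto, and*
$$w\big(\pi_1(\partial Q^{(1)})\big)\le w\big(\pi_1(Q)\big).$$

PROOF. Let $g$ define $Q$. The complement of $Q^{(1)}$ is the union of the two open sets
$$U_\pm=\{(x,y)\mid g(x)<0\}\cup\{(x,y)\mid\pm y>0,\ y^2>g(x)\}.$$
Each deformation retracts vertically onto a horizontal hyperplane. Their intersection $(\mathbf R^d\setminus Q)\times\mathbf R$ is connected. Van Kampen's theorem gives the first assertion.

Now decompose $\mathbf R^d$ into $Q$ and the closure of its complement. The Mayer–Vietoris sequence shows that $\partial Q$ is connected. By van Kampen's theorem, the quotient of $\pi_1(Q)$ by the normal closure of the image of $\pi_1(\partial Q)$ is a quotient of $\pi_1(\mathbf R^d)=1$. So this image normally generates $\pi_1(Q)$.

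The boundary $\partial Q^{(1)}$ consists of the two graphs $y=\pm\sqrt{g(x)}$ over $Q$, glued along $\partial Q$. It is connected, and the inclusion of either graph in $Q^{(1)}$ is a homotopy equivalence. A normal subgroup of $\pi_1(\partial Q^{(1)})$ containing the loops of the upper graph contains those of $\partial Q$. By the preceding paragraph it then contains those of the lower graph, so it is the whole group. Thus normal generators of $\pi_1(Q)$, placed in the upper graph, normally generate $\pi_1(\partial Q^{(1)})$. ∎

## 3. Proof of Theorems A, B, C and comments

### Proof of Theorem A

The implication (i)⇒(ii) is (T1). The implication (ii)⇒(iii) follows from (T3), because multiplying a polyhedron by a disc preserves its simple homotopy type.

Assume (iii), and let $k\ge n+m$ and $N\ge6$. Put $l=k-m$. Then $l\ge n$ and $n+l=N\ge6$, so $l\ge3$. Let $P_0,P_1\subset\mathbf R^n$ be the domains given by Lemma 2.2. It suffices to deform $P_0^{(l)}$ into $B:=P_1^{(l)}$.

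Take a simple homotopy equivalence $P_0\to P_1$. After a homotopy, it is the restriction of a smooth map $\varphi:\mathbf R^n\to\mathbf R^n$ with $\varphi(P_0)\subset\operatorname{int}P_1$. For $\delta>0$ define
$$\Psi(x,y,y')=(\varphi(x)-\delta y,\ \delta x,\ \delta y'),\qquad x,y\in\mathbf R^n,\quad y'\in\mathbf R^{l-n}.$$
This is an orientation-preserving diffeomorphism of $\mathbf R^N$, and so it is smoothly isotopic to the identity. Thus $P_0^{(l)}$ can be deformed into $A:=\Psi(P_0^{(l)})$.

For small $\delta$ we have $A\subset\operatorname{int}B$. Letting $\delta$ decrease to zero shows that $\Psi:P_0^{(l)}\to B$ is homotopic to the composite
$$P_0^{(l)}\longrightarrow P_0\xrightarrow{\ \varphi\ }P_1\longrightarrow B.$$
Hence the inclusion $A\subset B$ is a simple homotopy equivalence.

We claim that $C=B\setminus\operatorname{int}A$ is a product cobordism. For any domain $P$, removing the submanifold $\partial P\times\{0\}$, of codimension $l$, from $\partial P^{(l)}$ leaves $\operatorname{int}P\times S^{l-1}$. Since $l\ge3$, the inclusion $\partial P^{(l)}\subset P^{(l)}$ therefore induces a bijection of components and isomorphisms of fundamental groups. This applies to both $A$ and $B$, and we may treat each component separately.

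Van Kampen's theorem gives $\pi_1(C)\cong\pi_1(B)$. Consequently both $\partial A\subset C$ and $\partial B\subset C$ induce isomorphisms of fundamental groups. By excision, the pairs $(C,\partial A)$ and $(B,A)$ have the same based relative chain complex over $\mathbf Z[\pi_1(B)]$. So $\partial A\subset C$ is a homotopy equivalence with zero torsion. By Poincaré duality over this group ring, $\partial B\subset C$ is a homotopy equivalence as well.

The claim now follows from (T4). Lemma 2.3, with no critical points, deforms $A$ into $B$. ∎

**REMARK 3.1.** Additional variables are needed. A knotted and an unknotted solid torus in $\mathbf R^3$ are homeomorphic stable feasible sets, but a deformation between them would give an ambient isotopy [6, Remark 3.3].

The word "simple" is needed too. The lens spaces $L(7,1)$ and $L(7,2)$ are homotopy equivalent but have different simple homotopy types [3]. Their tubular neighborhoods in $\mathbf R^7$ cannot be deformed into each other, however many variables are added.

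### Proof of Theorem B

The zero sequence is admissible for a contractible space. Apply Lemma 2.5 to each of the steps provided by Lemma 2.4. ∎

### Proof of Theorem C

Write $M=M[S]$, and let $e_j$ be the numbers of Definition 1.3. The symbols $b_j$, $q_j$ and $\pi$ refer to $M$ throughout. Put $d=N-1\ge5$.

Since $k\ge m+1$, Lemma 2.2 deforms $S^{(k)}$ into $P^{(1)}$, where $P\subset\mathbf R^d$ is a domain homotopy equivalent to $M$. By Alexander duality, $H_j(M)=0$ for $j\ge d$, the group $H_{d-1}(M)$ is free, and $\mathbf R^d\setminus P$ has $b_{d-1}+1$ components. We construct the homotopy in pieces, working backwards from $P^{(1)}$.

*Step 1: connecting the complement.* If $\mathbf R^d\setminus P$ is disconnected, some component of $P$ borders two of its components. Join these by an embedded arc through $P$, and remove an open tubular neighborhood of the arc. After rounding corners and shrinking slightly, we obtain a domain $P'$ from which $P$ arises by attaching a $(d-1)$-handle.

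The arc has codimension at least three, so components and fundamental groups are unchanged. The component of $\partial P$ on which the arc starts is a cycle passing once over the handle. Hence $H_{d-1}(P)\to H_{d-1}(P,P')\cong\mathbf Z$ is onto. Thus $H_{d-1}$ loses a summand $\mathbf Z$, and the other homology groups are unchanged.

After $b_{d-1}$ such operations the complement is connected.

*Step 2: connecting the domain.* Attach $b_0$ handles of index one to join the components, and then attach $e_0$ further ones. The complement remains connected. The resulting domain $Q$ satisfies
$$\pi_1(Q)\cong\pi*F_{e_0},\qquad\operatorname{rank}H_1(Q)=b_1+e_0,$$
$$H_j(Q)\cong H_j(M)\quad(2\le j\le d-2),\qquad H_j(Q)=0\quad(j\ge d-1).$$
By Lemma 2.3, undoing Steps 2 and 1 gives a regular homotopy from $Q^{(1)}$ to $P^{(1)}$. Its type is $b_0+e_0$ in degree $0$, $b_{d-1}$ in degree $d-1$, and zero otherwise.

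*Step 3: killing the fundamental group.* By (1.2) and Lemma 2.6, there are $\nu_1$ loops that normally generate $\pi_1(\partial Q^{(1)})$; some of them may be trivial. Choose them embedded and disjoint. The complement of $Q^{(1)}$ is simply connected and $N\ge6$. By general position, the loops therefore bound disjoint embedded discs outside $Q^{(1)}$. Attach the corresponding $2$-handles, and call the resulting domain $V\subset\mathbf R^N$.

The loops also normally generate $\pi_1(Q^{(1)})$, so $V$ is simply connected. Its boundary arises from $\partial Q^{(1)}$ by surgery on the loops. In dimension $d\ge5$, such surgery preserves connectedness and divides the fundamental group by the normal closure of the loops. Hence $\partial V$ is connected and simply connected.

For $j\ge3$ we have $H_j(V)\cong H_j(Q)$. In degree two there is an exact sequence
$$0\to H_2(Q)\to H_2(V)\to\mathbf Z^{\nu_1}\to H_1(Q)\to0.$$
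Since $\nu_1-(b_1+e_0)=e_1$, it gives
$$H_2(V)\cong H_2(M)\oplus\mathbf Z^{e_1}.$$
By Lemma 2.3(ii), there is a regular homotopy from $V$ to $Q^{(1)}$ whose type is $\nu_1$ in degree $1$ and zero otherwise.

*Step 4: from a ball to $V$.* Take a round ball in $\operatorname{int}V$. The cobordism between this ball and $\partial V$ satisfies the hypotheses of (T5), and its relative homology is the reduced homology of $V$. Lemma 2.3(i) yields a regular homotopy from the ball to $V$ of type
$$\begin{cases}b_2+e_1+q_2&\text{in degree }2,\\ b_j+q_j+q_{j-1}&\text{in degree }j,\quad3\le j\le d-2,\\ q_{d-2}&\text{in degree }d-1,\\ 0&\text{otherwise.}\end{cases}$$
The round ball can be deformed into the unit ball. Concatenating all the pieces, we obtain a regular homotopy from the ball system to $S^{(k)}$. Its type is $b_j+e_j'+e_{j-1}'$, where
$$e'_{-2}=e_{-1}'=0,\qquad e_0'=e_0,\qquad e_1'=e_1,\qquad e_j'=q_j\quad(j\ge2).$$

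*Step 5: the remaining pairs.* We have $e_j\ge e_j'$ for all $j$. Also $e_j=0$ for $j\ge N$, because $e_j\le\nu_{j+1}$. It therefore suffices to find, for $j=-1$ and for $2\le j\le N-1$, a regular homotopy from the ball to itself whose type is $1$ in degrees $j$ and $j+1$ and zero otherwise. We then insert $e_j-e_j'$ copies of it at the beginning.

For $j=-1$, attach a $0$-handle and remove it again, using Lemma 2.3(i) and (ii). For $j\ge2$, apply Lemma 2.3(i) to a Morse function on a spherical shell with one cancelling pair of critical points, of indices $j$ and $j+1$, and rescale. ∎

**REMARK 3.2.** For $m=0$, the bound $k\ge1$ is best possible. For every $n\ge6$ there is a contractible domain in $\mathbf R^n$ whose boundary is not simply connected. Following Newman [15], take the complement in $S^n$ of an open regular neighborhood of an acyclic $2$-complex with nontrivial fundamental group. The zero sequence is admissible for this domain. But the domain is not homeomorphic to a ball, so by (T1) this sequence is not realized with $k=0$.

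**REMARK 3.3.** Theorems A and C assert existence and do not provide an efficient construction. We do not claim that the bound $k\ge n+m$ in Theorem A, or the bound $k\ge m+1$ for $m>0$ in Theorem C, is optimal. Nor do we assert Theorem C for $N<6$.

## 4. Some consequences

**COROLLARY 4.1.** *Let $S$ be stable with $M[S]\ne\varnothing$, and let $k\ge m+1$ and $N\ge6$. The least number of singular points, counted with multiplicity, on a regular homotopy from the ball system to $S^{(k)}$ is the number $\sigma(M[S])$ of* (1.3). *In particular, a deformation exists if and only if $M[S]$ is contractible.*

PROOF. By (1.1), $\sum\nu_j=\sum b_j+2\sum e_j$. Since $\pi$ is a quotient of $\pi*F_{e_0}$, relation (1.2) gives $e_0+e_1\ge w(\pi)-b_1$. Theorem B therefore implies $\sum\nu_j\ge\sigma$.

The abelianization of $\pi$ is $H_1(M[S])$, so $w(\pi)-b_1\ge q_1$. Hence the choice
$$e_{-1}=e_0=0,\qquad e_1=w(\pi)-b_1,\qquad e_j=q_j\quad(j\ge2)$$
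defines an admissible sequence with sum $\sigma$. It vanishes above degree $N$, so Theorem C realizes it.

Finally, $\sigma=0$ means that $M[S]$ is connected, simply connected and acyclic. This is equivalent to contractibility. ∎

Monotone homotopies through the lower level sets of an objective function can be arbitrarily far from this optimum.

**COROLLARY 4.2.** *For every integer $p$ there is a stable inequality system whose feasible set $M$ has $\sigma(M)=2$ and the following property. For each $k\ge0$, every $C^2$ objective function on $M\times D^k$ whose Kuhn–Tucker points are all strongly stable has at least $p$ of them with index one.*

PROOF. The Poincaré homology sphere minus an open ball is acyclic. Its fundamental group $\Gamma$ has order $120$, its only nontrivial proper normal subgroup is the center, and the quotient by the center is $A_5$. Let $M$ be a domain homotopy equivalent to the product of $r=120^p$ copies of this manifold. Then $M$ is acyclic and $\pi=\Gamma^r$.

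Let $\gamma\in\Gamma$ be noncentral. The commutators $[\gamma,\eta]$, $\eta\in\Gamma$, normally generate $\Gamma$, since the image of $\gamma$ in $A_5$ is not central. The normal closure of $(\gamma,\dots,\gamma)$ contains these commutators in each separate factor. Hence $w(\pi)=1$ and $\sigma(M)=2$.

Suppose that an objective function has $c$ Kuhn–Tucker points of index one. A small perturbation separates the critical values without changing the indices. By (T2), $M$ is then homotopy equivalent to a complex with $c$ one-cells, so $\pi$ is generated by $c$ elements. Thus there are at most $120^c$ homomorphisms $\pi\to\Gamma$. The $r$ projections are distinct, so $c\ge p$. ∎

For a connected final feasible set, (1.1) gives
$$\nu_1\ge\nu_0-\nu_{-1}.\tag{4.1}$$
This extends the inequality between saddle points and local minima in [6, Corollary 4.1(i)]. For lower level sets, equality forces the feasible set to be simply connected. For general homotopies, the equality case is exactly a problem of Kervaire–Laudenbach type in group theory.

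**COROLLARY 4.3.** *For $j\ge1$, the following are equivalent.*

(i) *Some regular homotopy with $\nu_1=\nu_0-\nu_{-1}=j$ leads from a contractible feasible set to a connected one that is not simply connected.*

(ii) *Some nontrivial finitely presented group $\pi$ satisfies $w(\pi*F_j)\le j$.*

PROOF. In (i) we have $e_0=j$, so (1.2) gives (ii).

Conversely, abelianizing shows that a group as in (ii) is perfect. Take a connected domain with this fundamental group. Then $b_1=q_1=0$, and the choice $e_{-1}=e_1=0$, $e_0=j$, $e_i=q_i$ for $i\ge2$ is admissible. Apply Theorem C with $k$ large. ∎

By the theorem of Gerstenhaber and Rothaus [4], a group as in (ii) has no nontrivial finite quotient.

Finally, the classification does not depend on the freedom to use arbitrary smooth functions. Call a system *quadratic* if it consists of polynomial inequalities of degree at most two.

**COROLLARY 4.4.** *Let $S_0,S_1$ be stable quadratic systems in $\mathbf R^n$ with nonempty feasible sets. These sets have the same simple homotopy type if and only if, for some $k$, there is a deformation from $S_0^{(k)}$ to $S_1^{(k)}$ consisting of quadratic systems.*

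PROOF. One direction is contained in Theorem A. For the other, let $G(x,t)$, $x\in\mathbf R^N$, be a deformation provided by that theorem. Append an inequality $c^2-\|x\|^2\ge0$ that is inactive on the trace. By $C^1$ approximation on $\{\|x\|\le c\}\times[0,1]$, followed by a correction linear in $t$ that restores the two ends, we may assume that $G$ is polynomial.

For each monomial $x^\alpha$ with $2\le|\alpha|\le\deg G$, introduce a variable $u_\alpha$. Fix a factorization $x^\alpha=x_ix^{\alpha'}$ and put
$$v_\alpha=u_\alpha-\tau x_iu_{\alpha'},$$
where $u_{\alpha'}$ means $x^{\alpha'}$ if $|\alpha'|=1$. For every $\tau\in[0,1]$, the functions $(x,v)$ are global coordinates.

Let $L(x,u,t)$ arise from $G$ by replacing each $x^\alpha$ of degree at least three by $u_\alpha$. For $\tau=1$ consider the quadratic systems
$$L(x,u,t)\ge0,\qquad1\pm v_\alpha/\varepsilon\ge0.\tag{4.2}$$
We have $L=G$ where $v=0$. In the coordinates $(x,v/\varepsilon)$, the feasible sets of (4.2) lie in a fixed compact set. On that set, as $\varepsilon\to0$, the systems converge in $C^1$, uniformly in $t$, to the product of $G\ge0$ with a cube. So (4.2) is a deformation for small $\varepsilon$.

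At $t=0$ and $t=1$, the map $L$ does not involve $u$. Letting $\tau$ decrease to zero is therefore a quadratic deformation, and the inequality $c^2-\|x\|^2\ge0$ can be made trivial linearly. The constraints on the additional variables are now independent of the original variables, concave, and positive at the origin. Deform a trivial inequality linearly into the unit ball constraint on all additional variables, and then deform the other constraints on these variables linearly into trivial ones. This leads to $S_0^{(k)}$ and $S_1^{(k)}$ for a suitable $k$. ∎
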